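# A Direct Proof of the Reduction Theorem for Optimal Transport with Cyclic Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Takeda, Akagi, Marumo, and Niwa that linear optimal transport (OT) with cyclic symmetry reduces to a small OT whose cost is the entrywise minimum of the cost blocks. Their proof symmetrizes an optimal plan, restricts the problem to symmetric plans, and solves a nested minimization. We replace these three steps with one inequality, obtained by adding up the blocks of an arbitrary plan. The proof uses no lemma, convexity, or duality. Their second theorem, on strongly convex-regularized OT, also admits a direct proof without symmetrization. Because our argument never averages over a group, it applies to costs with no symmetry, and we determine exactly which costs allow the linear reduction.

## 1 Introduction

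Discrete optimal transport (OT) asks for the cheapest way to move one probability vector onto another. Its basic form is the linear OT (LOT) of Kantorovich (1942). Adding a regularizer gives the strongly convex-regularized OT (SROT), whose best-known instance uses the entropy (Cuturi 2013; Blondel, Seguy, and Rolet 2018).

Takeda et al. (2024) studied inputs of dimension $d=mn$ with cyclic symmetry of order $n$. Their main theorem reduces LOT from $d^2$ to $m^2$ variables. They first average an optimal plan over all cyclic shifts and prove that the average is feasible, optimal (by Jensen's inequality), and block-circulant. They then restrict LOT to block-circulant plans and rewrite the restriction as a min-min problem.

In this paper, we show that one need not know beforehand that a symmetric optimum exists. The proposed solution can be compared directly with every plan.

First, we treat LOT. Every cost block dominates the small cost matrix, so adding up the blocks of a plan bounds its cost from below. The proposed solution meets this bound by its definition.

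Next, we treat SROT. The stationarity equations of the small dual problem say that a certain block-circulant matrix is a plan, and one identity shows that this plan beats all others.

Finally, we isolate the property of the cost that the proof for LOT uses. It is weaker than cyclic symmetry, and it is necessary as well as sufficient.

## 2 Related Work

Averaging a solution over a group is a standard device in convex optimization (Gatermann and Parrilo 2004). In OT, Lott and Villani (2009) used it, in the lemma behind their Theorem 5.35, to identify the Wasserstein space of a quotient by a compact isometry group with the space of invariant measures. They average a plan and project it to the quotient. In the other direction, they select nearest representatives of two orbits and spread them by the Haar measure. Galaz-García et al. (2018, Theorem 3.2) and Piening and Wald (2026) proved versions for noncompact spaces. These results concern powers of a metric. Apart from the proof of Takeda et al., the argument of Lott and Villani is the closest to ours, and the plan (6) below is the finite form of their lift.

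In another line of work, problems are coarsened without a group. Taking the least cost between two clusters is known to give a lower bound on OT; see Bobrutsky and Moscovich (2025, Theorem 3.5). Our inequality (7) is this bound with orbits as clusters, and we prove it in place. Grohe et al. (2014) reduce general linear programs through equitable partitions.

The cyclic method has also been extended to the Gromov–Wasserstein problem (Takeda and Akagi 2025) and to finite groups whose orbits are recovered from the cost (*Optimal Transport with Symmetry Groups* 2026). This paper concerns the proof of the original reduction.

## 3 Preliminary

### 3.1 Notations

We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\mathbf 1$ for the all-ones vector. The set of nonnegative matrices with row sums $\mathbf u$ and column sums $\mathbf v$ is $\Pi(\mathbf u,\mathbf v)$.

Let $d=mn$. The indices $i,j$ range over $\{0,\dots,m-1\}$, and $k,r,s$ range over $\{0,\dots,n-1\}$ with arithmetic modulo $n$. A $d\times d$ matrix $\mathbf T$ is divided into $m\times m$ blocks $\mathbf T^{rs}$. Given $m\times m$ matrices $\mathbf T_0,\dots,\mathbf T_{n-1}$, we write $T_{ijk}$ for the $(i,j)$ entry of $\mathbf T_k$, and $\operatorname{circ}(\mathbf T_k)$ for the block-circulant matrix whose $(r,s)$ block is $\mathbf T_{s-r}$.

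### 3.2 Regularized Optimal Transport (ROT)

For probability vectors $\mathbf a,\mathbf b\in\mathbb R^d$ and a cost $\mathbf C\in\mathbb R_{\ge0}^{d\times d}$, ROT is the problem

$$
\min_{\mathbf T\in\Pi(\mathbf a,\mathbf b)}\ f(\mathbf T):=\langle\mathbf C,\mathbf T\rangle+\sum_{r,s,i,j}\phi(T^{rs}_{ij}). \tag{1}
$$

We call the elements of $\Pi(\mathbf a,\mathbf b)$ *plans*. The regularizer $\phi:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex and equals $+\infty$ on negative numbers. We make the usual assumptions under which (1) has a finite minimum: $\phi$ is lower semicontinuous, and $f$ is finite at some plan. LOT is the case where $\phi=0$ on $[0,\infty)$. SROT is the case where $\phi$ is strongly convex or is the entropy $\lambda x(\log x-1)$ with $\lambda>0$.

## 4 C-ROT: ROT with Cyclic Symmetry

We work under the hypothesis of Takeda et al. (2024).

**Assumption 1.** The vectors $\mathbf a$ and $\mathbf b$ consist of $n$ copies of $\boldsymbol\alpha\in\mathbb R^m_{\ge0}$ and $\boldsymbol\beta\in\mathbb R^m_{\ge0}$, respectively, and $\mathbf C=\operatorname{circ}(\mathbf C_k)$.

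The resulting problems are called C-ROT, C-LOT, and C-SROT. Takeda et al. state their theorems for the problem

$$
\min_{\mathbf T_0,\dots,\mathbf T_{n-1}\ge0}\ \sum_{i,j,k}\bigl(C_{ijk}T_{ijk}+\phi(T_{ijk})\bigr)
\quad\text{s.t.}\quad \sum_k\mathbf T_k\in\Pi(\boldsymbol\alpha,\boldsymbol\beta). \tag{2}
$$

Each block row and each block column of $\operatorname{circ}(\mathbf T_k)$ contains every $\mathbf T_k$ once. Hence, for nonnegative blocks,

$$
\operatorname{circ}(\mathbf T_k)\in\Pi(\mathbf a,\mathbf b)\iff\sum_k\mathbf T_k\in\Pi(\boldsymbol\alpha,\boldsymbol\beta), \tag{3}
$$

and (2) is (1) restricted to block-circulant plans, with the objective divided by $n$. Takeda et al. need their symmetrization lemma to pass from (2) to (1). We prove optimality in (1), which includes optimality in the restriction (2).

## 5 Direct Proofs for C-ROT

### 5.1 Reduction for C-LOT

The following is Theorem 1 of Takeda et al. (2024), together with the conclusion about (1) that they draw from their Lemma 1.

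**Theorem 1.** *Under Assumption 1, put*

$$
G_{ij}:=\min_k C_{ijk}, \tag{4}
$$

*and let $\mathbf S^*$ be any optimal solution to the small LOT*

$$
\min_{\mathbf S\in\Pi(\boldsymbol\alpha,\boldsymbol\beta)}\langle\mathbf G,\mathbf S\rangle. \tag{5}
$$

*Let $\kappa(i,j)$ be any index attaining the minimum in (4), for example the smallest, and put*

$$
T^*_{ijk}:=\begin{cases}S^*_{ij}&\text{if }k=\kappa(i,j),\\ 0&\text{otherwise.}\end{cases} \tag{6}
$$

*Then $\mathbf T^*:=\operatorname{circ}(\mathbf T^*_k)$ is optimal for C-LOT (1), with value $n\langle\mathbf G,\mathbf S^*\rangle$. In particular, $(\mathbf T_k^*)$ is optimal for (2), and (2) and (5) have the same optimal value.*

*Proof.* Take any plan $\mathbf T$ and let $\mathbf S:=\frac1n\sum_{r,s}\mathbf T^{rs}$. Each of the $n$ block rows of $\mathbf T$ has row sums $\boldsymbol\alpha$, and each of the $n$ block columns has column sums $\boldsymbol\beta$, so $\mathbf S\in\Pi(\boldsymbol\alpha,\boldsymbol\beta)$. Every block of $\mathbf C$ is entrywise at least $\mathbf G$, so

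$$
\langle\mathbf C,\mathbf T\rangle\ \ge\ \sum_{r,s}\langle\mathbf G,\mathbf T^{rs}\rangle\ =\ n\langle\mathbf G,\mathbf S\rangle\ \ge\ n\langle\mathbf G,\mathbf S^*\rangle. \tag{7}
$$

Since $\sum_k\mathbf T^*_k=\mathbf S^*$, the matrix $\mathbf T^*$ is a plan by (3). Its cost is $n\sum_{i,j}C_{ij\kappa(i,j)}S^*_{ij}=n\langle\mathbf G,\mathbf S^*\rangle$. ∎

The equality case of (7) also describes all optimal plans, including those that are not block-circulant. A plan $\mathbf T$ is optimal exactly when its matrix $\mathbf S$ solves (5) and $T^{rs}_{ij}=0$ whenever $C^{rs}_{ij}>G_{ij}$.

### 5.2 Reduction for C-SROT

Let $\phi^\star(y):=\sup_x\{xy-\phi(x)\}$. We use one standard fact about functions of one variable. If $\phi$ is proper, lower semicontinuous, and strongly convex, then $\phi^\star$ is finite and differentiable on $\mathbb R$, and

$$
h(x,y):=\phi(x)+\phi^\star(y)-xy\ \ge\ 0,\quad\text{with equality iff } x=(\phi^\star)'(y) \tag{8}
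$$

(Rockafellar 1970, Theorems 23.5 and 25.1). The same holds for the entropy, where $\phi^\star(y)=\lambda e^{y/\lambda}$. In particular, $\phi$ is finite at $(\phi^\star)'(y)$, so $(\phi^\star)'\ge0$.

For $\mathbf w,\mathbf z\in\mathbb R^m$, put $y_{ijk}:=w_i+z_j-C_{ijk}$. Minimizing the Lagrangian of (2) entry by entry gives, by the definition of $\phi^\star$, the Fenchel dual objective

$$
D(\mathbf w,\mathbf z):=\langle\mathbf w,\boldsymbol\alpha\rangle+\langle\mathbf z,\boldsymbol\beta\rangle-\sum_{i,j,k}\phi^\star(y_{ijk}).
$$

The following is Theorem 2 of Takeda et al. (2024), again with its conclusion about (1).

**Theorem 2.** *Under Assumption 1, let $(\mathbf w^*,\mathbf z^*)$ maximize $D$, and put*

$$
T^*_{ijk}:=(\phi^\star)'(w_i^*+z_j^*-C_{ijk}).
$$

*Then $\mathbf T^*:=\operatorname{circ}(\mathbf T_k^*)$ is the unique optimal solution to C-SROT (1), with value $nD(\mathbf w^*,\mathbf z^*)$. In particular, $(\mathbf T_k^*)$ is the unique optimal solution to (2), with value $\max D$.*

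*Proof.* Every plan $\mathbf T$ satisfies $\sum_{r,s,i,j}(w_i+z_j)T^{rs}_{ij}=n\langle\mathbf w,\boldsymbol\alpha\rangle+n\langle\mathbf z,\boldsymbol\beta\rangle$. Hence, for all $\mathbf w,\mathbf z$,

$$
f(\mathbf T)-nD(\mathbf w,\mathbf z)=\sum_{r,k,i,j}h\bigl(T^{r,r+k}_{ij},\,y_{ijk}\bigr)\ \ge\ 0. \tag{9}
$$

The equations $\nabla D(\mathbf w^*,\mathbf z^*)=0$ read $\sum_{j,k}T^*_{ijk}=\alpha_i$ and $\sum_{i,k}T^*_{ijk}=\beta_j$, so $\mathbf T^*$ is a plan by (3). By (8), the sum in (9) at $(\mathbf w^*,\mathbf z^*)$ vanishes exactly when $\mathbf T=\mathbf T^*$. ∎

Like the original statement, Theorem 2 refers to a dual maximizer. One need not exist: for the entropy with $\alpha_i=0$, the derivative $\partial D/\partial w_i$ is negative everywhere. Appendix A shows that the value of (2) is $\sup D$ in every case. It also shows that the supremum is attained under Slater's condition, which the original proof invokes.

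## 6 Exact Reduction without Cyclic Symmetry

The proof of Theorem 1 uses symmetry only to place one copy of each $S^*_{ij}$, at least cost, in every block row and block column. The reduction holds precisely when such a placement is possible.

**Theorem 3.** *Let $\mathbf C$ be any $d\times d$ cost matrix, and put $G_{ij}:=\min_{r,s}C^{rs}_{ij}$. The following are equivalent.*

1. *For all probability vectors $\mathbf a,\mathbf b$ consisting of $n$ copies of some $\boldsymbol\alpha,\boldsymbol\beta$, the value of LOT (1) is $n$ times the value of (5).*
2. *For each $(i,j)$, there is a permutation $\sigma_{ij}$ of $\{0,\dots,n-1\}$ such that $C_{ij}^{r,\sigma_{ij}(r)}=G_{ij}$ for all $r$.*

*Proof.* Assume condition 2. The derivation of (7) is unchanged. Put $T^{rs}_{ij}:=S^*_{ij}$ if $s=\sigma_{ij}(r)$, and $T^{rs}_{ij}:=0$ otherwise. The blocks in each block row and in each block column add up to $\mathbf S^*$. Thus $\mathbf T$ is a plan, and its cost is $n\langle\mathbf G,\mathbf S^*\rangle$.

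Assume condition 1, and fix $(i,j)$. Let $\boldsymbol\alpha$ and $\boldsymbol\beta$ put their whole mass $1/n$ at $i$ and $j$, respectively. Then (5) has value $G_{ij}/n$, so some plan $\mathbf T$ costs $G_{ij}$. The matrix $(nT^{rs}_{ij})_{r,s}$ is doubly stochastic and must vanish wherever $C^{rs}_{ij}>G_{ij}$. Every doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff 1946). Any permutation with positive weight in this combination serves as $\sigma_{ij}$. ∎

Assumption 1 gives condition 2 with $\sigma_{ij}(r)=r+\kappa(i,j)$. The condition survives arbitrary increases of the entries outside these permutations, even increases that leave no symmetry to average over.

## 7 Discussions and Limitations

(I) Theorems 1 and 2 are due to Takeda et al.; our contribution to them is the shorter route. For Theorem 1, it removes the symmetrization lemma with its three verifications, the passage through (2), and the nested minimization. For Theorem 2, it removes symmetrization and the appeal to a strong duality theorem.

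(II) The lower bound and the lift in Theorem 1 are both known ideas, as Section 2 explains. Compared with the argument of Lott and Villani written out for finite sets, the saving is one step: the averaging of a plan is dropped. Theorem 3 shows that the remaining argument covers every cost for which the reduction holds for all periodic marginals.

(III) We know *Optimal Transport with Symmetry Groups* (2026) only through its abstract, so our comparison does not extend to its proofs.

## 8 Conclusion

We proved the reduction theorems for OT with cyclic symmetry by comparing the proposed solutions directly with all plans. The linear case takes one inequality, and the regularized case takes one identity. In both cases, the existence of a block-circulant optimum follows from the proof and is not needed to begin it.

## Appendix A: Value and Attainment of the Small Dual

This appendix supplements Theorem 2 and is not used for Theorem 1. Its first part repeats the stationarity argument with a quadratic penalty, a known route to duality (see Korman, McCann, and Seis 2015).

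**Proposition A1.** *For C-SROT, let $D^*:=\sup D$. The optimal values of (1) and (2) are $nD^*$ and $D^*$. If some feasible point of (2) has all its entries in the interior of $\{\phi<\infty\}$ (Slater's condition), then $D$ has a maximizer.*

*Proof.* Applying (9) to a plan with finite objective gives $D^*<\infty$. Hence, for $\varepsilon>0$, the function $D(\mathbf u)-\frac\varepsilon2\|\mathbf u\|^2$ has a maximizer $\mathbf u_\varepsilon=(\mathbf w_\varepsilon,\mathbf z_\varepsilon)$. Comparison with $\mathbf u=0$ gives $\frac\varepsilon2\|\mathbf u_\varepsilon\|^2\le D^*-D(0)$, so $\varepsilon\mathbf u_\varepsilon\to0$ as $\varepsilon\to0$.

Let $X^\varepsilon_{ijk}:=(\phi^\star)'(y_{ijk})\ge0$, evaluated at $\mathbf u_\varepsilon$. By stationarity, $\sum_k\mathbf X_k^\varepsilon$ has row sums $\boldsymbol\alpha-\varepsilon\mathbf w_\varepsilon$ and column sums $\boldsymbol\beta-\varepsilon\mathbf z_\varepsilon$. The equality case of (8) then gives

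$$
\sum_{i,j,k}\bigl(C_{ijk}X^\varepsilon_{ijk}+\phi(X^\varepsilon_{ijk})\bigr)=D(\mathbf u_\varepsilon)-\varepsilon\|\mathbf u_\varepsilon\|^2\le D^*.
$$

The entries $X^\varepsilon_{ijk}$ are nonnegative with bounded sums, so they converge along some sequence $\varepsilon\to0$. The limit $(\mathbf X_k)$ is feasible for (2), and lower semicontinuity gives $f(\operatorname{circ}(\mathbf X_k))\le nD^*$. By (9), every plan has $f\ge nD^*$. This proves both value formulas.

Now let $(\mathbf X_k)$ be a point as in Slater's condition, and choose $\delta>0$ such that all $\phi(X_{ijk}\pm\delta)$ are finite. Since $\phi^\star(y)\ge(X_{ijk}\pm\delta)y-\phi(X_{ijk}\pm\delta)$, there is a constant $M$ with $h(X_{ijk},y)\ge\delta|y|-M$ for all $i,j,k,y$. By (9) with $\mathbf T=\operatorname{circ}(\mathbf X_k)$, all sums $w_i+z_j$ stay bounded along a maximizing sequence for $D$.

Because $\boldsymbol\alpha$ and $\boldsymbol\beta$ have equal mass, replacing $(\mathbf w,\mathbf z)$ with $(\mathbf w-w_0\mathbf 1,\mathbf z+w_0\mathbf 1)$ leaves $D$ unchanged. We may therefore take $w_0=0$. The sequence is then bounded, and any limit point maximizes the continuous function $D$. ∎

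For example, Slater's condition holds with $X_{ijk}=\alpha_i\beta_j$ when $\boldsymbol\alpha$ and $\boldsymbol\beta$ are positive and $\phi$ is finite on $(0,\infty)$.
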